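# HOW MUCH LEARNING DOES SELF-ORGANIZATION NEED? THE CASE OF NORMAL IMAGES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A recognition system assigns patterns to images (classes) whose distributions contain unknown parameters. Shlezinger [1] considered two ways of estimating them. In learning, a teacher labels every pattern with its image. In self-organization, no pattern is labelled. He reduced the second problem to an alternation of recognition and learning, now known as the EM algorithm [2], and took the limit of this process to be the maximum likelihood estimate. For normal images that conclusion holds in learning, whereas self-organization can stop at a false maximum [3].

The same algorithm works between the two extremes, when a share $\gamma$ of the patterns is labelled. Is there one share $\gamma<1$ that restores Shlezinger's conclusion for all problems at once? One might doubt it, since the unlabelled patterns of a frequent image, or of many images together, can far outweigh the labelled patterns of a rare one.

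We answer the question for normal images. The model is assumed correct, the labelled patterns are chosen at random, and the results concern the limit of an infinite sample.

1. If the covariance matrices are known, **two thirds suffices**. The true means and a priori probabilities form the only stationary point, and the algorithm converges to it from every start. This holds for any dimension, any number of images, any a priori probabilities and any overlap. The result carries over to sufficiently large finite samples.
2. With known covariance matrices, **one half is the exact boundary for gross errors**. Above it, the average error of the means at every stationary point has a bound depending only on $\gamma$. Below it, no such bound exists. For two images with a common covariance matrix, one half is also the exact boundary for uniqueness.
3. If each covariance matrix must also be estimated, **no share below one suffices**. Three images in the plane, with very unequal a priori probabilities, can trap the algorithm at a rule that misclassifies almost all patterns of every image.

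For known covariance matrices the least sufficient share thus lies between $1/2$ and $2/3$. We do not determine its exact value.

## FORMULATION OF THE PROBLEM

Patterns are points $v\in\mathbb R^d$. The $k$-th image, $k=1,\dots,s$, has a normal density $p(v/a_k)$ with unknown mean $a_k$ and nonsingular covariance matrix $\Sigma_k$. These matrices may differ from one another. They are known everywhere except in Theorem 5.

The unknown parameters are $A=\{a_1,\dots,a_s;\,p_1,\dots,p_s\}$, where $p_k>0$ and $\sum p_k=1$. Put

$$f_k(v)=p_k\,p(v/a_k),\qquad P=\sum_k f_k,\qquad \alpha_k=f_k/P. \tag{1}$$

The decision function assigns $v$ to an image with the largest $\alpha_k(v)$. A star marks true values, and $p_{\min}=\min_k p_k^*$. The true means are arbitrary and may even coincide.

Patterns are drawn independently. Each is labelled with probability $\gamma\in(0,1)$, independently of everything else. As the sample grows, the log-likelihood per pattern tends to

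$$L(A)=\gamma\sum_k\int f_k^*\log f_k\,dv+(1-\gamma)\int P^*\log P\,dv. \tag{2}$$

Write $b_k=p_k^*/p_k$ and $r_k=|\Sigma_k^{-1/2}(a_k^*-a_k)|$. We measure the error of $A$ by the Kullback divergence

$$K(A)=\sum_k\int f_k^*\log\frac{f_k^*}{f_k}\,dv=\sum_k p_k\Big(b_k\log b_k-b_k+1+\tfrac12 b_kr_k^2\Big). \tag{3}$$

The divergence of $P^*$ from $P$ lies between $0$ and $K(A)$. Hence the likelihood gap $G(A)=L(A^*)-L(A)$ satisfies

$$\gamma K(A)\le G(A)\le K(A). \tag{4}$$

**The problem of the sufficient share.** Find the values of $\gamma$ for which the algorithm below converges to $A^*$ from every start, whatever $d$, $s$, $\Sigma_k$ and $A^*$ may be.

## AN ALGORITHM FOR THE MIXED REGIME

One iteration carries $A=A^{(t)}$ to $A^+=A^{(t+1)}$.

**Stage 1 (recognition).** Labelled patterns are given to their own images, and the others are divided according to the a posteriori probabilities. Image $k$ receives the material

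$$q_k=\gamma f_k^*+(1-\gamma)P^*\alpha_k. \tag{5}$$

**Stage 2 (learning).** The new parameters maximize $\sum_k\int q_k\log f_k^+\,dv$, which gives

$$p_k^+=\int q_k\,dv,\qquad p_k^+a_k^+=\int v\,q_k\,dv. \tag{6}$$

For a sample of $m$ patterns, $q_k$ places mass $1/m$ at each pattern labelled $k$, and mass $\alpha_k(v_i)/m$ at each unlabelled pattern $v_i$.

As in Theorem 1 of [1], concavity of the logarithm gives, for every $\tilde A$,

$$L(\tilde A)-L(A)\ge\sum_k\int q_k\log(\tilde f_k/f_k)\,dv. \tag{7}$$

The two sides have the same gradient at $\tilde A=A$, and the only critical point of the right side is its maximum $A^+$. So the stationary points, defined by $A^+=A$, are the critical points of $L$. At any other point the iteration strictly increases $L$.

After one iteration we have $p_k\ge\gamma p_k^*$ and $p_k|a_k|\le\int|v|P^*dv$, so the iterates stay in a compact set. The iteration is continuous, and therefore every limit point is stationary. In particular, a unique stationary point attracts every start.

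## BASIS OF THE ALGORITHM

At a false stationary point the unlabelled patterns must cancel the pull of the labelled ones. We compare the two pulls by means of a divergence, which can only decrease when labels are erased. The divergence (3) is unsuitable, because it grows like $b_kr_k^2$ while the pull grows like $b_kr_k$. We construct one that grows at the right rate.

Define

$$N(0)=N'(0)=0,\quad N''(y)=e^{y^2/2};\qquad U(x)=1+\max_y\,[(x-1)y-N(y)]. \tag{8}$$

The function $U$ is convex, with minimum $U(1)=1$. At the maximizing $y$ we have $N'(y)=x-1$, $U'(x)=y$ and $U(x)=1+yN'(y)-N(y)=e^{y^2/2}$. Thus $UU''=1$.

It follows that $(U^2)''\ge2$, so $U(x)^2\ge1+(x-1)^2\ge x^2/2$. Consequently

$$U''(x)\le\min(1,\sqrt2/x)\qquad(x>0). \tag{9}$$

Below, $Z$ denotes a standard normal variable.

**Lemma 1.** Let $h$ be an affine function of a normal vector, with $Eh^2=1$. Then for $0\le\lambda<1$,

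$$EN(\lambda h)\le1-\sqrt{1-\lambda^2}.$$

**Proof.** Write $h=c+lZ$ with $c^2+l^2=1$. Let $Z'$ be an independent copy of $Z$. The binomial expansion gives $Eh^{2n}\le E(cZ'+lZ)^{2n}=(2n-1)!!$. Therefore

$$EN(\lambda h)=\sum_{n\ge1}\frac{\lambda^{2n}Eh^{2n}}{2^n\,n!\,(2n-1)}\le\sum_{n\ge1}\frac{(2n-1)!!\,\lambda^{2n}}{2^n\,n!\,(2n-1)}=1-\sqrt{1-\lambda^2}.\qquad∎$$

For $b>0$ and $r\ge0$ put

$$x=be^{rZ-r^2/2},\qquad\Psi=EU(x),\qquad u=br,\qquad\delta^2=(1-b)^2+u^2.$$

**Lemma 2.** The following bounds hold:

$$\Psi\le1+\tfrac12(1-b)^2+br^2/\sqrt2\qquad\text{for all }r, \tag{10}$$

$$\Psi\le\tfrac32+u+b^2(\log u-1)/u\qquad\text{for }r\ge5/3. \tag{11}$$

**Proof.** We have $Ex=b$ and $Ex\log x=b\log b+br^2/2$. By (9), the function $U(x)-\sqrt2\,x\log x$ is concave, so $\Psi\le U(b)+br^2/\sqrt2$. Also by (9), $U(b)\le1+(1-b)^2/2$. This proves (10).

For (11) we use the inequality

$$xy-r^{-2}e^{ry-r^2/2}\le\frac xr\Big(\log(rx)+\frac{r^2}2-1\Big),$$

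whose right side is the maximum of the left over $y$. The expectation of the right side is $u+b^2(\log u-1)/u$. In view of (8), it remains to show that

$$H(y)=r^{-2}e^{ry-r^2/2}-y-N(y)\le\tfrac12\qquad\text{for all }y.$$

Since $H''=e^{ry-r^2/2}-e^{y^2/2}\le0$ and $H'(0)<0$, only $y=-w\le0$ need be considered. For $r\ge5/3$ we have $r^{-2}e^{-r^2/2}<0.09$, so

$$H(-w)\le w-N(w)+0.09e^{-5w/3}.$$

At $w=2/3$ the last term is less than $0.03$.

For $w\le2/3$, replace $N(w)$ by its lower bound $w^2/2$. The resulting expression increases in $w$ on this interval, and is at most $4/9+0.03<1/2$.

For $w\ge2/3$, use $N(w)\ge\cosh w-1$. This gives $w-N(w)\le\log(1+\sqrt2)+1-\sqrt2<0.47$, and again $H(-w)<1/2$. ∎

**Lemma 3.** If $b\le3/2$, then $\Psi\le\sqrt{1+\varkappa^2\delta^2}$, where $\varkappa^2=3.9$.

**Proof.** Take the scalar product of $(1,\varkappa(1-b),\varkappa u)$ with the unit vector $(1/2,\ 1/\varkappa,\ \sqrt{3/4-\varkappa^{-2}})$. This yields

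$$\sqrt{1+\varkappa^2\delta^2}\ge\tfrac32-b+1.387u. \tag{12}$$

There are four cases.

a) *$r\le5/3$ and $b\ge2/3$.* By (10), $2(\Psi-1)\le\max(1,\sqrt2/b)\,\delta^2\le2.13\delta^2$. By (10) and the Cauchy inequality,

$$(\Psi-1)^2\le\delta^2\big((1-b)^2/4+r^2/2\big)\le1.46\delta^2.$$

Hence $\Psi^2\le1+3.59\delta^2$.

b) *$r\le5/3$ and $b\le2/3$.* The square of the right side of (10) is convex in $r^2$, while $\delta^2$ is affine in $r^2$. So it suffices to check the endpoints. At $r=0$ the square is at most $1+1.25(1-b)^2$. At $r=5/3$ the right side of (10) equals

$$\tfrac32-b+b\Big(\frac b2+\frac{25}{9\sqrt2}\Big)\le\tfrac32-b+2.3b.$$

Since $1.387u>2.31b$, inequality (12) applies.

c) *$r\ge5/3$ and $u\le1.4$.* Here $1-\log u\ge0.66$, so (11) gives $\Psi\le3/2+u-0.66b^2/u$. Because $4\cdot0.387\cdot0.66>1$, we have $0.387u+0.66b^2/u\ge b$. Thus $\Psi\le3/2-b+1.387u$, and (12) applies.

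d) *$r\ge5/3$ and $u\ge1.4$.* If $u\le e$, then $\Psi^2\le(3/2+u)^2\le1+3.9u^2$. If $u\ge e$, then $(\log u-1)/u\le e^{-2}$, so $\Psi\le1.81+u\le1.7u<\varkappa\delta$. ∎

We return to the algorithm and fix $A$. Let $E_k$ denote expectation under $p(v/a_k)$, and put

$$x_k=f_k^*/f_k,\qquad\rho=P^*/P=\sum_k\alpha_kx_k.$$

With $z_k=\Sigma_k^{-1/2}(v-a_k)$ and $e_k=\Sigma_k^{-1/2}(a_k^*-a_k)$, we have $x_k=b_k\exp(e_k\cdot z_k-r_k^2/2)$. So under $E_k$ the variable $x_k$ has the law of $x$ above, with $b=b_k$ and $r=r_k$. Denote the corresponding quantities by $\Psi_k$, $u_k$, $\delta_k$.

The affine function

$$h_k=(b_k-1+b_k\,e_k\cdot z_k)/\delta_k$$

satisfies $E_kh_k^2=1$ and $E_k(x_k-1)h_k=\delta_k$. If $\delta_k=0$, we set $h_k=1$.

**Lemma 4.** For any numbers $\lambda_k\in[0,1)$,

$$\sum_k\int(q_k-f_k)\lambda_kh_k\,dv\ge\sum_kp_k\Big[\gamma\lambda_k\delta_k-(1-\gamma)\Big(\Psi_k-\sqrt{1-\lambda_k^2}\Big)\Big]. \tag{13}$$

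**Proof.** By (5),

$$q_k-f_k=f_k\,[\gamma(x_k-1)+(1-\gamma)(\rho-1)].$$

The first term contributes $\gamma p_k\lambda_k\delta_k$. For the second, put $y=-\lambda_kh_k$ in (8) and apply Lemma 1:

$$E_k(\rho-1)\lambda_kh_k\ge1-E_kN(\lambda_kh_k)-E_kU(\rho)\ge\sqrt{1-\lambda_k^2}-E_kU(\rho).$$

Convexity of $U$ gives

$$\sum_kp_kE_kU(\rho)=\int P\,U\Big(\sum_k\alpha_kx_k\Big)dv\le\sum_kp_k\Psi_k. \tag{14}$$

Combining these relations proves (13). ∎

**Theorem 1.** Let the covariance matrices be known and let $\gamma\ge2/3$. Then $A^*$ is the only stationary point. Moreover, there is an absolute constant $C$ such that, for every start $A^{(0)}$ and every $\varepsilon\in(0,1)$,

$$K(A^{(t)})\le\varepsilon\qquad\text{whenever}\qquad t\ge C\Big(1+\sqrt{K(A^{(0)})/p_{\min}}+\log\frac1\varepsilon\Big).$$

**Proof.** Suppose that all $b_k\le3/2$. Since $p_k^+\ge\gamma p_k^*$, this holds from the first iteration on, and at every stationary point. Choose

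$$\lambda_k=\frac{\varkappa\delta_k}{\sqrt{1+\varkappa^2\delta_k^2}},\qquad g_k=\lambda_kh_k,\qquad S=\sum_kp_k\lambda_k\delta_k.$$

By Lemma 3, $\Psi_k-\sqrt{1-\lambda_k^2}\le\varkappa\lambda_k\delta_k$. Also $\gamma-(1-\gamma)\varkappa\ge(2-\varkappa)/3>\eta$, where $\eta=1/120$. So Lemma 4 gives

$$\sum_k\int(q_k-f_k)g_k\,dv\ge\eta S. \tag{15}$$

We first convert (15) into a gain in likelihood. For $0<\tau\le1/2$, the functions $f_ke^{\tau g_k}$, divided by their total mass, correspond to some parameters $\tilde A$. Stage 2 does at least as well as $\tilde A$ on the right side of (7). Using $\log w\le w-1$ for the total mass $w$, we obtain

$$L(A^+)-L(A)\ge\tau\sum_k\int(q_k-f_k)g_k\,dv-\sum_kp_kE_k(e^{\tau g_k}-1-\tau g_k).$$

Here $E_ke^{\tau g_k}=e^{w_k}$, where $w_k=\tau E_kg_k+\tfrac12\tau^2\operatorname{Var}_kg_k$ and $|w_k|\le\tfrac54\tau\lambda_k\le1$. Since $e^{w_k}\le1+w_k+w_k^2$, the last expectation is at most $3\tau^2\lambda_k^2\le6\tau^2\lambda_k\delta_k$. The choice $\tau=\eta/12$ gives

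$$L(A^+)-L(A)\ge\eta^2S/24. \tag{16}$$

Next we compare $S$ with $K$. The bracket in (3) is at most $(1-b_k)^2+b_kr_k^2/2$, and $\lambda_k\ge\delta_k/(1+\delta_k)$.

- If $b_k\ge1/2$, the bracket is at most $\delta_k^2\le(1+\delta_k)\lambda_k\delta_k$, and $1+\delta_k\le\tfrac32(1+r_k)$.
- If $b_k<1/2$, the bracket is at most $(1+r_k)\delta_k$, and $\lambda_k\ge1/3$.

In both cases it is at most $3(1+r_k)\lambda_k\delta_k$. By (3) we also have $r_k^2\le2K/p_{\min}$. Hence $K\le5(1+\sqrt{K/p_{\min}})S$.

The function $K/(1+\sqrt{K/p_{\min}})$ increases with $K$, and $K\ge G$. Thus (16) gives

$$G(A)-G(A^+)\ge\frac{c\,G(A)}{1+\sqrt{G(A)/p_{\min}}},\qquad c=\frac{\eta^2}{120}. \tag{17}$$

At a stationary point this forces $G=0$, that is, $A=A^*$.

While $G\ge p_{\min}$, inequality (17) lowers $\sqrt G$ by at least $c\sqrt{p_{\min}}/4$ per iteration. Afterwards $G(A^+)\le(1-c/2)G(A)$. Together with (4), this gives the stated bound. ∎

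The constant has not been optimized. Note that the quantity which decreases is the likelihood gap, and that the largest error in the means may grow at a single step. For example, take two images on the line with means $0$ and $T$, where $T$ is large and the second image is very rare. Start from $a_1=-0.6T$ and $a_2=0.5T$. The second estimate captures the unlabelled patterns of the first image, and its error rises to nearly $T$.

**Corollary.** Fix normal images with known covariance matrices, and let $\gamma\ge2/3$. With probability one, for all sufficiently large samples, the algorithm has exactly one stationary point. This point is the maximum likelihood estimate, and the algorithm converges to it from every start.

**Proof.** For large $m$, one iteration from any start gives $p_k\ge\gamma p_k^*/2$ and $p_k|a_k|\le m^{-1}\sum_i|v_i|$. All iterates and all stationary points therefore lie in a fixed compact neighbourhood of $A^*$.

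On this set the log-likelihood of one pattern and its first two derivatives are bounded by a multiple of $1+|v|^2$. By the uniform law of large numbers, their sample averages converge uniformly to $L$ and its derivatives.

By Theorem 1, $L$ has no critical point except $A^*$. By (3) and (4), its Hessian there is negative definite. So for large $m$, all stationary points lie in a small ball on which the sample log-likelihood is strictly concave. There is thus at most one.

Every limit point of a run is stationary, so the point exists and attracts every start. The likelihood does not decrease along any run, so the point is the global maximum. ∎

The sample size required here depends on the images.

**Theorem 2.** Let the covariance matrices be known and let $\gamma>1/2$. Then every stationary point satisfies

$$\sum_kp_k^*\,\big|\Sigma_k^{-1/2}(a_k-a_k^*)\big|\le\frac{3(1-\gamma)}{2\gamma-1}.$$

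**Proof.** At a stationary point the left side of (13) vanishes, by (6). Letting $\lambda_k\to1$, we get

$$\gamma\sum_kp_k\delta_k\le(1-\gamma)\sum_kp_k\Psi_k.$$

Here $b_k\le1/\gamma<2$. If $r_k\le5/3$, then $u_k\le10/3$, and (10) gives $\Psi_k\le3/2+1.18u_k\le3+u_k$. If $r_k\ge5/3$, then (11) gives $\Psi_k\le3/2+u_k+4e^{-2}\le3+u_k$.

Since $\delta_k\ge u_k$, it follows that $(2\gamma-1)\sum_kp_ku_k\le3(1-\gamma)$. Finally, $p_ku_k=p_k^*r_k$. ∎

**Theorem 3.** Let $s=2$, let $\Sigma_1=\Sigma_2$ be known, and let $\gamma\ge1/2$. Then $A^*$ is the only stationary point, and the algorithm converges to it from every start.

**Proof.** Choose coordinates in which $\Sigma_k=I$ and $\sum p_k^*a_k^*=0$. Let $A$ be stationary. Summing (6) over $k$ gives $\sum p_ka_k=0$.

Put $M=p_1a_1$ and $M^*=p_1^*a_1^*$, and let $n_j=\int p(v/a_j^*)\alpha_1\,dv\in(0,1)$. We have $\nabla\alpha_1=\alpha_1\alpha_2M/(p_1p_2)$. Gaussian integration by parts in (6) gives

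$$M\Big[1-\frac{1-\gamma}{p_1p_2}\int P^*\alpha_1\alpha_2\,dv\Big]=M^*\big[\gamma+(1-\gamma)(n_1-n_2)\big].$$

The right bracket is positive because $\gamma\ge1/2$. The left bracket is positive because (6) and the concavity of $p(1-p)$ imply

$$p_1p_2\ge\gamma p_1^*p_2^*+(1-\gamma)\int P^*\alpha_1\alpha_2\,dv.$$

If $M^*=0$, all means vanish and (6) gives $p_1=p_1^*$. Otherwise $M$ is a positive multiple of $M^*$. Integrating out the orthogonal coordinates, we may then assume that $d=1$, $a_1<a_2$ and $a_1^*<a_2^*$.

Let $D(a)=\int p(v/a)\rho(v)\,dv$ and $\Delta_k=a_k^*-a_k$. Equations (6) become

$$(1-\gamma)D(a_k)=1-\gamma b_k,\qquad(1-\gamma)D'(a_k)=-\gamma b_k\Delta_k. \tag{18}$$

The derivative $D'(a)$ has the sign of $J(a)=\int e^{av-v^2/2}\rho'(v)\,dv$. In turn, $\rho'$ has the sign of

$$\sum_{j,k}C_{jk}\,(a_j^*-a_k)\,e^{(a_j^*+a_k)v},\qquad C_{jk}>0.$$

The term $(1,1)$ has the least exponent and $(2,2)$ the greatest. The exponent of $(2,1)$ exceeds that of $(1,2)$ by $\Delta_2-\Delta_1$. We apply Descartes' rule of signs to this sum.

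a) *$\Delta_1\le0\le\Delta_2$, not both zero.* The coefficients change sign once, from minus to plus. Hence so does $\rho'$, at some point $v_0$. Then $e^{-av_0}J(a)$ is strictly increasing. But (18) gives $J(a_1)\ge0\ge J(a_2)$, a contradiction.

b) *$\Delta_1\ge0\ge\Delta_2$, not both zero.* The same argument applies with all signs reversed.

c) *$\Delta_1$ and $\Delta_2$ are nonzero and of the same sign.* By reflection we may take both negative, so that $J(a_1),J(a_2)>0$. Only the coefficient $(2,1)$ can be positive. Hence $\rho'$ is positive exactly on some bounded interval $(v_1,v_2)$.

Let $a_1<a<a_2$. Then $e^{(a-a_1)v}$ is a strictly concave power of $e^{(a_2-a_1)v}$. Drawing a chord, we find $\beta_1,\beta_2>0$ such that $e^{av}-\beta_1e^{a_1v}-\beta_2e^{a_2v}$ is positive inside $(v_1,v_2)$ and nonpositive outside. Therefore $J(a)\ge\beta_1J(a_1)+\beta_2J(a_2)>0$.

Thus $D(a_1)<D(a_2)$. By (18), $b_1>b_2$, that is, $p_1<p_1^*$. But then $\sum p_ka_k>\sum p_k^*a_k>\sum p_k^*a_k^*$, although the first and last sums are both zero.

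It remains that $\Delta_1=\Delta_2=0$. Equality of the overall means then gives $p_k=p_k^*$. ∎

**Distorted patterns.** Theorems 1 and 2 remain true if the unlabelled patterns lose more than their labels. Suppose that for each of them we see only an observation $y$, produced from the pair $(k,v)$ by an arbitrary known random channel. Missing coordinates, censoring and added noise are examples.

Let $P$ and $P^*$ now be the laws of $y$. Define $L(A)$, up to a constant, as $-\gamma K(A)$ minus $1-\gamma$ times the divergence of $P^*$ from $P$. Stage 1 uses the conditional law of $(k,v)$ given $y$.

With expectations taken under $A$, we have $dP^*/dP=E[x_k(v)\mid y]$, and the unlabelled part of $q_k$ is $(1-\gamma)f_k\rho_k$, where $\rho_k(v)=E[dP^*/dP\mid k,v]$. Two applications of Jensen's inequality give (14) with $\rho_k$ in place of $\rho$. Relations (4) and (7) also persist. The proofs use nothing else about the unlabelled data.

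## FALSE MAXIMA

Count the images cyclically. Call a nonempty open set of parameters an *$\varepsilon$-trap* if:

- it contains a local maximum of $L$ and is mapped into itself by the iteration;
- at each of its points, and for every $j$, a pattern of image $j$ is assigned to image $j+1$ with probability greater than $1-\varepsilon$.

When the covariance matrices are unknown they are included in $A$. Stage 2 then also matches the second moments of $q_k$, and (7) still holds.

**Lemma 5.** Let $B$ be a compact neighbourhood of a point $A^0$, with $L(A^0)>\max_{\partial B}L$. Then the set $\{A\in B:L(A)>\max_{\partial B}L\}$ is open, contains a local maximum of $L$, and is mapped into itself.

**Proof.** Only the last assertion needs an argument. Join $A$ to $A^+$ by the path on which $\tilde f_k$ is proportional to $f_k^{1-\theta}(f_k^+)^\theta$, $0\le\theta\le1$, with one common normalizing factor. The right side of (7) is concave in $\theta$. It vanishes at $\theta=0$ and is nonnegative at $\theta=1$. So $L\ge L(A)$ along the path, which therefore cannot meet $\partial B$. ∎

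In both constructions below we write $L=Q+(1-\gamma)R$, where

$$Q(A)=\sum_k\int\big(\gamma f_k^*+(1-\gamma)f_{k-1}^*\big)\log f_k\,dv,\qquad R(A)=\sum_j\int f_j^*\log\frac1{\alpha_{j+1}}\,dv\ge0.$$

Let $A^0$ be the maximum of $Q$, found by matching moments. Then

$$Q(A^0)-Q(A)=\sum_k\int f_k^0\log(f_k^0/f_k)\,dv. \tag{19}$$

Lemma 5 applies as soon as the minimum of (19) on $\partial B$ exceeds $\max_BR$.

**Theorem 4.** For every $\gamma<1/2$ and $\varepsilon>0$, there are two images on the line, with known unit variances, that have an $\varepsilon$-trap. The sum $\sum p_k^*r_k$ can be made arbitrarily large throughout the trap.

**Proof.** Take $p_k^*=1/2$, $a_1^*=-T$ and $a_2^*=T$. Then $p_k^0=1/2$ and $a_1^0=-a_2^0=(1-2\gamma)T$.

Define $B$ by $|a_k-a_k^0|\le1$ and $|p_1-1/2|\le1/4$. On $\partial B$, the quantity (19) is bounded below by a positive constant independent of $T$.

On $B$, the function $\log(f_1/f_2)$ is affine in $v$. Its slope is positive and of order $T$, and its zero stays bounded as $T\to\infty$. For a pattern of image $j$ within $T/2$ of its mean, $\log(1/\alpha_{j+1})$ is therefore exponentially small in $T^2$. The remaining patterns have probability at most $2e^{-T^2/8}$, and on them this logarithm is $O(T(T+|v|))$.

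Hence $R\to0$ uniformly on $B$. This gives both the hypothesis of Lemma 5 and the wrong assignments. Finally, $r_k\ge2(1-\gamma)T-1$ on $B$. ∎

Thus the number $1/2$ cannot be lowered in Theorem 2 or in Theorem 3.

**Theorem 5.** For every $\gamma<1$ and $\varepsilon>0$, there are three nonsingular normal images in the plane with the following properties. The optimal decision function has error probability less than $\varepsilon$. Yet the algorithm that estimates the means, the a priori probabilities and the three covariance matrices has an $\varepsilon$-trap.

**Proof.** We start with singular images and thicken them at the end. Positive constants $c$, $C$ depend only on $\gamma$, and $n$ is large.

Take unit vectors with $\omega_1+\omega_2+\omega_3=0$. Let image $j$ be the law of $\ell_jZ\omega_j$, where

$$\ell_1=1,\quad\ell_2=e^{n^2},\quad\ell_3=e^{2n^2},\qquad p_1^*:p_2^*:p_3^*=1:n^{-4}:n^{-1}.$$

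At $A^0$ all means are zero and $p_k^0=\gamma p_k^*+(1-\gamma)p_{k-1}^*\ge c/n$. In the basis $(\ell_k\omega_k,\ \ell_{k-1}\omega_{k-1})$, the matrix $\Sigma_k^0$ is diagonal, with entries $\gamma p_k^*/p_k^0$ and $(1-\gamma)p_{k-1}^*/p_k^0$. For $k=1,2,3$ these entries are of the respective orders

$$(1,\ n^{-1}),\qquad(n^{-4},\ 1),\qquad(1,\ n^{-3}).$$

Define $B$ by

$$\tfrac12\le p_k/p_k^0\le2,\qquad\tfrac12\Sigma_k^0\preceq\Sigma_k\preceq2\Sigma_k^0,\qquad a_k^{\mathsf T}(\Sigma_k^0)^{-1}a_k\le1.$$

The divergence (19) is a sum of nonnegative terms. The $k$-th is $p_k^0$ times the sum of $p_k/p_k^0-1-\log(p_k/p_k^0)$ and the divergence between the two normal laws. On $\partial B$ one of the inequalities defining $B$ is tight, so (19) is at least $c/n$.

Put $T_{jk}=\ell_j^2\,\omega_j^{\mathsf T}(\Sigma_k^0)^{-1}\omega_j$. For $A\in B$ and $v=\ell_jZ\omega_j$,

$$-2T_{jk}Z^2-C\log n\ \le\ \log f_k(v)+\log(\ell_k\ell_{k-1})\ \le\ -\tfrac18T_{jk}Z^2+C\log n.$$

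For $k=1,2,3$, the term $\log(\ell_k\ell_{k-1})$ equals $2n^2$, $n^2$ and $3n^2$ respectively. The diagonal forms above give

$$T_{12}\le C,\qquad T_{23}\le Cn^3,\qquad T_{31}\le Cn,\qquad T_{22}\ge cn^4.$$

The relation $\omega_1+\omega_2+\omega_3=0$ gives $T_{21}\ge e^{2n^2}$ and $T_{32}\ge e^{4n^2}$. Consequently, uniformly on $B$:

- on image 1, $\log(f_k/f_2)\le-n^2+C(Z^2+\log n)$ for $k=1,3$;
- on image 2, $\log(f_k/f_3)\le2n^2-cn^4Z^2+C\log n$ for $k=1,2$;
- on image 3, $\log(f_3/f_1)\le-n^2+C(nZ^2+\log n)$ and $\log(f_2/f_1)\le n^2-ce^{4n^2}Z^2+C\log n$.

All these bounds are below $-n^2/2$ when $n^{-1/2}\le|Z|\le n^{1/4}$. So the mean of $\alpha_{j+1}$ on image $j$ tends to $1$, uniformly on $B$.

On images 1 and 3, the bounds are below $-n^2/2$ in the wider range $e^{-n^2}\le|Z|\le n^{1/4}$. Outside this range, $\log(1/\alpha_{j+1})\le C(n^2+nZ^2)$. These two images therefore contribute $O(n^2e^{-\sqrt n/4})$ to $R$.

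On image 2 we always have $\log(1/\alpha_3)\le3n^2$, and $p_2^*\le n^{-4}$. Thus $\max_BR=O(n^{-2})$, which is less than $c/n$ for large $n$.

Fix $n$ so large that $L(A^0)>\max_{\partial B}L$ and that the mean of each $\alpha_{j+1}$ on image $j$ exceeds $1-\varepsilon/2$ throughout $B$. Now add $\sigma^2I$ to each true covariance matrix, keeping $A^0$ and $B$ unchanged.

As $\sigma\to0$, both $L$ and these means converge uniformly on the compact set $B$. So the strict inequalities persist for small $\sigma$. In particular, $\alpha_{j+1}>1/2$ on image $j$ with probability greater than $1-\varepsilon$. Lemma 5 supplies the trap.

Finally, the rule that assigns a pattern to the nearest of the three lines $\mathbb R\omega_j$ has error tending to zero with $\sigma$. ∎

The contrast with Theorem 1 is complete for these images. If their covariance matrices are revealed to the system and $\gamma\ge2/3$, no false stationary point remains. We have not treated the intermediate case of one common unknown covariance matrix.

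## OTHER WORK ON THE PROBLEM

The algorithm and its monotonicity are in [1], and its general form is in [2]. Convergence to the set of stationary points is studied in [4]. Iterative estimation from partly labelled samples goes back at least to [5], and its local theory is surveyed in [6]. The paper [7] treats the weight of the unlabelled term as an adjustable quantity.

The paper [8] is closest to ours in its question. It follows a path of stationary points from pure learning towards pure self-organization, and locates the critical shares at which the path turns back. It does not bound these shares uniformly over problems, nor exclude stationary points off the path.

The paper [9] is closest in its setting. It studies the infinite-sample iteration with fixed a priori probabilities, and compares a step that uses labels with a step that does not. Its explicit contraction rates concern two symmetric normal images. Theorem 1 does not proceed by contraction of the means, and it covers any number of images with estimated a priori probabilities.

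Without labels, the known guarantees that we are aware of restrict the problem. The papers [10, 11] concern two images, and [12] concerns mixtures on the line. The paper [13] requires separated images and a good start. The paper [14] uses a gradient variant with surplus components. False maxima for three or more images with equal, fixed a priori probabilities are constructed in [3]. We know of no earlier result giving a share of labels that suffices in every dimension and for every number of images.

Several tools are borrowed. Inequality (14) is the monotonicity of Csiszár's divergences [15]. Lemma 1, read together with (8), resembles the reverse Gaussian isoperimetric inequality of [16], where the profile solves $II''=-1$ in place of our $UU''=1$. The sign counting in Theorem 3 is the variation-diminishing method of [17]. Theorem 4 is the familiar phenomenon of interchanged labels, and is included to show that Theorems 2 and 3 are sharp.
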